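# FlowMixE: Matching Retraining in Test-Agnostic Long-tail Recognition with Few Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

In test-agnostic long-tail recognition, a few experts are trained in advance and combined once the test label distribution has been drawn from a meta-distribution. We ask how many experts are needed to be as accurate as a model retrained for that distribution. We propose FlowMixE, which merges the predicted labels of black-box experts through a small transportation problem and uses no labeled data. For every data distribution, training pipeline and meta-distribution, $M$ sampled experts match retraining in expected accuracy up to $eW/(M+1)$, where $W$ is an explicit width of the meta-distribution. For Dirichlet mixtures, the width is bounded by a global term plus a local term. When the number of components is fixed and the concentration is at least the number of classes $C$, it follows that $\tilde O(1/\varepsilon)$ experts suffice, independently of $C$. The rate $W/M$ is optimal up to a universal constant, even among merging rules that know the data distribution. In contrast, logit averaging, the standard rule in this area, can need $\exp(\Omega(C))$ experts under a single Dirichlet distribution, even with oracle weights. Finally, we extend the guarantee to individual label distributions and to adaptation from unlabeled test batches.

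## 1 Introduction

A classifier trained on long-tailed data is rarely deployed under the class frequencies it was trained on. Test-agnostic long-tail recognition [2] therefore asks for good accuracy over many test label distributions. The leading methods [1], [2], [3] train several experts and average their logits with weights chosen at test time.

Yang et al. [1] model the test label distribution as a draw from a mixture of Dirichlet distributions. The components describe *global* variations, and the spread within a component describes *local* variations. Their method, DirMixE, trains one expert per component, and its accuracy improves as experts are added. Their analysis controls the error of estimating an ensemble's risk. It does not compare the ensemble with a model trained for the test distribution itself.

This comparison is difficult because local variations have $C-1$ degrees of freedom. A new label distribution is typically far from each of the sampled ones, unless exponentially many are sampled. Logit adjustment [4], [5] bridges this distance when the model outputs the true posterior. For a misspecified model, however, retraining may change the predictions in an arbitrary way. We show that few experts nevertheless suffice, and we determine the optimal rate.

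First, we propose a new merging rule, **FlowMixE**. It weights each expert's vote by the frequency of the voted class in that expert's label distribution. It then reallocates the weighted votes among the label distributions, including the test one. With $M$ sampled experts, it loses at most $eW/(M+1)$ in expected accuracy against retraining (Thm. 1). No calibration, margin, smoothness or complexity assumption is involved.

Secondly, we strengthen this average guarantee. If a subset of the experts may be selected for each test distribution, the same bound holds for the *positive part* of the loss in accuracy (Thm. 2). Gains on some label distributions then cannot hide losses on others.

Thirdly, we prove two lower bounds. No rule based on the experts' votes improves the rate $W/M$ (Thm. 3). Under the flat Dirichlet distribution, logit averaging with $\exp(o(C))$ experts can lose $1/e-o(1)$ in accuracy (Thm. 4), whereas FlowMixE loses $O(\log M/M)$.

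Finally, we treat label distributions that are seen only through an unlabeled batch. The only additional cost is the error of estimating the class frequencies (Thm. 5).

## 2 Related Work

**Experts for Long-tail Recognition.** SADE [2], BalPoE [3] and DirMixE [1] combine logit-adjusted experts linearly. Their consistency arguments rely on calibrated experts. The test frequencies can be estimated by maximum likelihood [5], confusion matrices [6] or Bayesian inference [7]. Any of these estimators can be used with our rule.

**Combining Classifiers.** For two classes, the ROC convex hull [8] uses labeled data to handle all class frequencies at once. Distribution-weighted combination [9] uses the source densities and bounds the target loss by the source losses. Classifiers specialized to subsets of labels have been merged through a Markov chain [10]. Expert graphs [11] infer bounds on missing pairwise experts, and their authors suggest synthesizing a classifier for a new prior. These works do not give guarantees against retraining on a new label distribution.

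**Omniprediction.** An omnipredictor [12] competes with a hypothesis class under many losses, which can include class-weighted errors. Boosting constructions such as decision calibration [13] use labeled data and order $\varepsilon^{-2}$ correction rounds. Recent work improves the sample complexity and treats the multiclass and deterministic cases [14], [15], [16]. Closest in spirit, Gibbs and Tibshirani [14] train binary experts on a grid of costs and merge them on a labeled sample. With $C$ classes, such a grid has exponential size.

The resource we study is the number of trained experts. To our knowledge, no earlier method matches retraining in multiclass accuracy at rate $1/M$, with or without labeled data for the merging step.

## 3 Problem Formulation

Let $P_1,\dots,P_C$ be arbitrary class-conditional distributions of the input $x$, and let $\Delta$ be the probability simplex on $[C]$. The accuracy of a possibly randomized classifier $h$ under $\pi\in\Delta$ is

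$$
\mathrm{Acc}(\pi,h)=\sum_{y}\pi_y\Pr_{x\sim P_y}[h(x)=y].
$$

**Environments.** An environment $(\pi,h)$ is generated in two steps.

1. A label distribution $\pi$ is drawn from a meta-distribution $\mathcal E$.
2. A training pipeline receives $\pi$ and returns a classifier $h$ with values in $[C]$.

The pipeline is arbitrary. It may reweight the loss, fine-tune a foundation model, search over architectures or collect new data. We condition on shared resources, such as a common training set or a frozen backbone. The environments $(\pi_i,h_i)$, $i=0,\dots,M$, are then i.i.d.

The classifiers $h_1,\dots,h_M$ are the **experts**. Index $0$ denotes the test environment, and $h_0$ is the model that retraining would produce. It is not available to us. Until Sec. 5.5, the merging rule is given $\pi_0$.

**Goal.** We seek a classifier $\hat h$, computed from $\pi_0,\dots,\pi_M$ and the votes $h_1(x),\dots,h_M(x)$, with a small value of

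$$
\mathrm{Gap}=\mathbb E\big[\mathrm{Acc}(\pi_0,h_0)-\mathrm{Acc}(\pi_0,\hat h)\big].
$$

**Definition 1 (Width).** For $n$ independent draws from $\mathcal E$, let

$$
W_n(\mathcal E)=\mathbb E\sum_{y=1}^C\max_{1\le i\le n}\pi_{i,y}.
$$

We always have $1\le W_n\le\min\{n,C\}$. The ratio $W_n/n$ is the best probability of guessing which of the $n$ distributions, chosen uniformly, produced one observed label.

## 4 FlowMixE for Black-box Experts

### 4.1 Preliminaries

Fix an input $x$. If its true label is $y$, the experts' contribution to their total accuracy is proportional to

$$
\sum_{j}\pi_{j,y}\,\mathbf 1[h_j(x)=y]. \tag{1}
$$

Any reassignment of labels to environments that preserves all $C$ totals in (1) is therefore as accurate as the experts, whatever the true label is.

These totals can reveal how the prediction should depend on $\pi$. Let $C=2$, and let the frequency of class 1 be uniform on $[0,1]$. Suppose the retrained model predicts class 1 at $x$ exactly when this frequency exceeds $0.3$. A majority vote of many experts always predicts class 1. The expected totals per expert, however, are $0.455$ and $0.255$. By the Neyman–Pearson lemma, only the threshold $0.3$ attains both.

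With finitely many experts, we must do this without the test environment's own vote, and $M$ may be far smaller than $C$.

### 4.2 FlowMixE: Reallocating the Votes of the Experts

Given a nonnegative weight matrix $a=(a_{iy})$ and demands $b\in\mathbb R^C$, consider

$$
\min_{X\ge0}\ \sum_{i,y}X_{iy}
\quad\text{s.t.}\quad
\sum_i a_{iy}X_{iy}\ge b_y\ \ \forall y,\qquad
\sum_y X_{iy}\le1\ \ \forall i. \tag{2}
$$

Each row is an environment with one unit of prediction to distribute. We write $X(b)$ for the lexicographically smallest optimal solution.

**Algorithm 1 (FlowMixE).** The input consists of $x$, $\pi_0$ and a set $J$ of experts. By default, $J=[M]$.

1. Form the matrix $a$ with rows $\pi_i$, $i\in\{0\}\cup J$, in uniformly random order. Let $\sigma_y=\max_i a_{iy}$.
2. Draw independent standard exponential variables $E_y$ and set
$$
b_y=\sum_{j\in J}\pi_{j,y}\mathbf 1[h_j(x)=y]-\sigma_yE_y .
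$$
3. Predict $y$ with probability $X_{0y}(b)$. With the remaining probability, use any fixed fallback classifier.

We denote the result by $\hat h_J$. The experts' own votes satisfy the demands, so (2) is feasible. Labels with nonpositive demand receive nothing and can be omitted. The program therefore has at most $M(M+1)$ variables, regardless of $C$.

## 5 Theoretical Analysis

All proofs are given in the appendices.

### 5.1 Upper Bounding the Gap with the Width

**Theorem 1 (Matching Retraining).** *For every meta-distribution, pipeline, input $x$ and class $y$, FlowMixE satisfies*

$$
\mathbb E\big[\pi_{0,y}\mathbf 1[\hat h(x)=y]\big]\ \ge\
\mathbb E\big[\pi_{0,y}\mathbf 1[h_0(x)=y]\big]-\frac{e}{M+1}\,\mathbb E\max_{0\le i\le M}\pi_{i,y}.
$$

*Consequently, for all class-conditional distributions,*

$$
\mathrm{Gap}\le\frac{e\,W_{M+1}(\mathcal E)}{M+1}.
$$

**Remark 1.** The first inequality holds class by class, so tail classes are not sacrificed for head classes. It also holds input by input, so merging adds no generalization error. Any bound on the pipeline's expected accuracy transfers to FlowMixE with the stated additive loss.

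**Corollary 1 (Hierarchical Label Variations).** *Let $\mathcal E$ be any mixture of $K$ Dirichlet distributions with means $\mu^{(1)},\dots,\mu^{(K)}$, each with parameters summing to at least $S$. Let $G=\sum_y\max_k\mu^{(k)}_y$, so that $G\le K$. Then*

$$
\mathrm{Gap}\le\frac{2e}{M+1}\Big(\underbrace{G}_{\text{global}}+\underbrace{\tfrac CS\ln(M+1)}_{\text{local}}\Big).
$$

The two levels of variation thus contribute additively. The default training and test meta-distributions of [1] have $K=3$ and $S\ge C$ on all four datasets. In this regime, $O(\varepsilon^{-1}\log\varepsilon^{-1})$ experts give a gap of at most $\varepsilon$, for any number of classes.

### 5.2 Guarantees for Individual Label Distributions

The goal stated in [1] is good performance on *most* label distributions. To obtain it, we let each test distribution use the best subset of the experts. Define

$$
\gamma_0=\mathrm{Acc}(\pi_0,h_0)-\max_{J\subseteq[M]}\mathrm{Acc}(\pi_0,\hat h_J).
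$$

**Theorem 2 (One-sided Guarantee).**

*a) For every meta-distribution, $\mathbb E[(\gamma_0)_+]\le eW_{M+1}(\mathcal E)/(M+1)$. In particular,*

$$
\Pr[\gamma_0>\varepsilon]\le\frac{e\,W_{M+1}(\mathcal E)}{\varepsilon(M+1)}.
$$

*b) Fix the data distribution and the pipeline. Let $\Pi$ be any finite set of label distributions with $\max_y\pi_y/\min_y\pi_y\le\rho$. There is a random choice of $M$ training distributions such that $\mathbb E[(\gamma_0)_+]\le e\rho/(M+1)$ for every $\pi_0\in\Pi$.*

**Remark 2.** The bound in b) depends on neither $C$ nor $|\Pi|$. Unlike Thm. 1, this result uses information about the data distribution. In practice, $J$ would be selected among $2^M$ candidates on a reweighted validation set.

### 5.3 Optimality of the Rate

We now consider arbitrary rules that predict from $\pi_0$ and the votes $h_1(x),\dots,h_M(x)$. Such a rule may know the class-conditional distributions. Its training distributions may be chosen in any way that is independent of $\pi_0$.

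Let $w_1,w_2,\dots$ be i.i.d. positive variables with mean one, and put $m_k=\mathbb E\max_{y\le k}w_y$. Let $\mathcal E_C$ be the law of $(w_1,\dots,w_C)/\sum_{y\le C}w_y$.

**Theorem 3 (Lower Bound for All Merging Rules).** *Fix $M$. For each $C$, there are class-conditional distributions and a pipeline returning Bayes-optimal classifiers such that, under $\mathcal E_C$, every rule has*

$$
\mathrm{Gap}\ge\frac{m_{2M}-m_M}{2M}-o(1)\qquad(C\to\infty).
$$

*In particular:*

*a) Under $\mathsf{Dir}(1,\dots,1)$, every rule has $\mathrm{Gap}\ge1/(4M)-o(1)$.*

*b) For each $W\in[2,M]$, there is a meta-distribution with $W_{M+1}\le W$ under which every rule has $\mathrm{Gap}\ge W/(17M)$.*

For $W\ge2$ and $\varepsilon$ below a universal constant, Thms. 1 and 3 show that **$\Theta(W/\varepsilon)$ experts are necessary and sufficient** over meta-distributions of width at most $W$. For the flat Dirichlet distribution itself, the two bounds differ by a factor of order $\log M$.

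### 5.4 The Limit of Logit Averaging

SADE and DirMixE predict with $\sum_k\omega_kf_k(x)$, where $f_k$ is the logit function of expert $k$. We allow a stronger version of this rule. The weights may be arbitrary real numbers, an arbitrary class bias may be added, and an oracle chooses both for each $\pi_0$. This includes expert selection and post-hoc logit adjustment.

**Theorem 4 (Exponential Lower Bound).** *Fix $\alpha>0$ and let $\mathcal E=\mathsf{Dir}(\alpha,\dots,\alpha)$. For each $C$, there are class-conditional distributions, a linear space $\mathcal F$ of logit functions, and a pipeline with outputs in $\mathcal F$, such that any $f_1,\dots,f_M\in\mathcal F$ satisfy*

$$
\mathbb E\Big[\mathrm{Acc}(\pi_0,h_0)-\sup_{\omega\in\mathbb R^M,\,u\in\mathbb R^C}\mathrm{Acc}\Big(\pi_0,\sum_k\omega_kf_k+u\Big)\Big]
\ge\frac{\alpha^\alpha e^{-\alpha}}{\Gamma(\alpha+1)}-\sqrt{\frac{\ln M}{2\alpha C}}-o(1).
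$$

*The term $o(1)$ tends to zero as $C\to\infty$, uniformly in $M$ and in the experts.*

**Remark 3.** For $\alpha=1$, logit averaging needs $\exp(\Omega(C))$ experts on this problem to reach a gap of $0.3$. On the same problem, FlowMixE reaches any fixed gap with a constant number of experts. The lower bound covers every way of training experts within $\mathcal F$. The construction is a worst case, with heavy-tailed logits and exponentially many parameters. The latter is unavoidable, since $d$ experts span a linear model of dimension $d$.

### 5.5 Test Time Adaptation from Unlabeled Data

Suppose now that the i.i.d. environments are triples $(\pi,U,h)$, where $U$ is an unlabeled batch and $\pi$ is hidden. Accuracy is still measured on a fresh input. Let $\hat\pi(U)\in\Delta$ be any estimator, and run Algorithm 1 with $\hat\pi(U_i)$ in place of every $\pi_i$.

**Theorem 5 (Unknown Label Distribution).** *Let $\delta=\mathbb E\big\|\hat\pi(U)-\mathbb E[\pi\mid U,h]\big\|_1$. Then*

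$$
\mathrm{Gap}\le\frac{e\,W_{M+1}(\mathcal E)}{M+1}+3\delta .
$$

The theorem has two main uses.

**Competing with an oracle.** We always have $\delta\le\mathbb E\|\hat\pi(U)-\pi\|_1$. An accurate label shift estimator therefore lets FlowMixE compete with a pipeline that is told the true $\pi_0$.

**Competing with test-time training.** Suppose $h$ is produced from $U$ by an adaptation algorithm, such as self-supervised aggregation or full self-training. Then $\delta=0$ for the posterior mean $\hat\pi(U)=\mathbb E[\pi\mid U]$, even when $\pi$ is not identifiable. Thus $M$ earlier runs of any such algorithm can replace a new run, at the cost in Thm. 1. The posterior mean depends on the class-conditional distributions, and $\delta$ accounts for errors in approximating it.

### 5.6 Discussions

#### 5.6.1 Novelty of the Theoretical Analysis

Estimating the totals (1) by concentration would cost order $M^{-1/2}$. We instead prove a deterministic leave-one-out inequality. When every environment is predicted from the others, each class $y$ loses at most $e\sigma_y$ *in total* (Lem. 2).

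Removing one vote can reroute the allocation through many classes. However, all these routes follow a single rooted tree, so each class can lose allocation from only one environment, its parent in the tree. Dual feasibility bounds the rate of this loss by one (Lem. 1). The exponential noise turns this infinitesimal statement into a bound for removing a whole vote.

#### 5.6.2 Existing Results used in the Proof

The leave-one-out viewpoint comes from one-inclusion prediction [17]. Guessing games with a guarantee for each color appear in [18]. The description of decision rules by their class-wise totals goes back to [19]. The use of exponential noise for stability is from [20], and noisy allocations are studied in differential privacy [21]. Sparse bases of weighted assignment programs are exploited in [22].

We use the following facts without proof.

- **Linear programming [23].** A feasible, bounded linear program in standard form with full row rank has a basis that is both primal and dual feasible. A square incidence matrix of a directed graph, with one vertex's row removed, is nonsingular exactly when the edges form a spanning tree.
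- **Beta tails [24].** If $B\sim\mathrm{Beta}(r,s)$ and $t\ge0$, then $\Pr[B>\mathbb EB+t]\le e^{-2(r+s+1)t^2}$.
- **Auerbach's lemma [25].** A finite-dimensional normed space has a basis of unit vectors in which every coefficient of a unit vector has absolute value at most one.

## 6 Conclusion

We have shown that $\Theta(W/\varepsilon)$ experts are necessary and sufficient to match retraining in accuracy over meta-distributions of width $W$. Local label variations can therefore be handled with a number of experts that does not grow with the number of classes. The choice of merging rule matters, since logit averaging can require exponentially many.

This work is theoretical and reports no experiments. Its constants give no useful guarantee for the three experts commonly used in practice. The logarithmic gap for Dirichlet meta-distributions remains open. We also do not know whether one fixed ensemble of size $O(\rho/\varepsilon)$ can serve all distributions in Thm. 2b simultaneously.

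## Appendix A: Proof of the Upper Bounds

### A.1 Sensitivity of the Allocation

Fix a nonnegative $n\times C$ matrix $a$. Let $\mathcal B$ be the set of demands for which (2) is feasible. It is convex, and it is closed under decreasing any coordinate.

**Lemma 1.** *The map $b\mapsto X(b)$ is continuous and piecewise affine on $\mathcal B$, with finitely many pieces. For almost every $b\in\mathcal B$, each class $y$ can be assigned at most one row $\mathrm{par}_b(y)$, measurably in $b$, such that*

$$
a_{iz}\,\frac{\partial X_{iy}}{\partial b_z}(b)\le\mathbf 1[i=\mathrm{par}_b(y)]
\qquad\text{for all }i,y,z. \tag{3}
$$

*Proof.* **Step 1: Bases.** Add slack variables $s,t\ge0$ and write the constraints as

$$
\sum_i a_{iy}X_{iy}-s_y=b_y,\qquad \sum_yX_{iy}+t_i=1.
$$

This system has full row rank. Give the $r$-th entry of $X$, in lexicographic order, the cost $1+\eta^r$.

For any basis, the reduced cost of a nonbasic variable is the cost of its edge direction, which is a polynomial in $\eta$. The direction has a nonzero $X$-part, because $X$ determines the slacks. The polynomial is therefore nonzero. Choose $\eta_0>0$ so that none of these finitely many polynomials vanishes on $(0,\eta_0]$. Call a basis *good* if all its nonbasic reduced costs are positive on that interval.

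For each $b\in\mathcal B$, a primal and dual feasible basis at $\eta_0$ exists, and it is good. Whenever a good basis is primal feasible at $b$, its solution is the unique optimum for all $\eta\in(0,\eta_0]$. It therefore equals $X(b)$.

Thus finitely many closed polyhedra cover $\mathcal B$, and $X$ is affine on each. This proves the first claim. Almost every $b$ is interior to one of these polyhedra, and we use the first such good basis.

**Step 2: Prices.** Letting $\eta\to0$ shows that this basis is dual feasible for the original cost. Hence there are $p_y\ge0$ and $v_i\ge1$ such that

$$
a_{iy}p_y\le v_i\quad\text{for all }i,y, \tag{4}
$$

with equality whenever $X_{iy}$ is basic. Here $v_i-a_{iy}p_y$, $p_y$ and $v_i-1$ are the reduced costs of $X_{iy}$, $s_y$ and $t_i$.

Call a class $y$ *active* if some $X_{iy}$ is basic. An active class has $p_y>0$, so $s_y$ is nonbasic. For an inactive class, $s_y$ must be basic. Its column of $X$ is zero, and changing its demand changes only $s_y$. Inequality (3) is therefore trivial if $y$ or $z$ is inactive. We give inactive classes no parent and delete their equations and slacks.

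**Step 3: The tree.** For the remaining basic variables, set $F_{iy}=v_iX_{iy}$ and $T_i=v_it_i$. Multiply the class equations by $p_y$ and the row equations by $v_i$. Equality in (4) gives

$$
\sum_iF_{iy}=p_yb_y,\qquad\sum_yF_{iy}+T_i=v_i.
$$

Form a graph on the rows, the active classes and one extra root. Join $i$ to $y$ when $X_{iy}$ is basic, and join $i$ to the root when $t_i$ is basic. After negating the class equations, the system's matrix is an incidence matrix of this graph with the root's row removed. It is nonsingular, so the graph is a spanning tree.

Let $\mathrm{par}_b(y)$ be the parent of $y$ in this rooted tree. It is a row, since classes are adjacent only to rows.

**Step 4: Derivatives.** Raising $b_z$ by $\tau$ changes the flows on the path from $z$ to the root alternately by $+p_z\tau$ and $-p_z\tau$. All other flows stay fixed. The edges whose flow increases are those from a class to its parent.

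Hence $\partial X_{iy}/\partial b_z$ can be positive only if $i=\mathrm{par}_b(y)$, and its value is then $p_z/v_i$. By (4), $a_{iz}p_z/v_i\le1$. ∎

### A.2 The Leave-one-out Inequality

We write $\mathbf e_y$ for the $y$-th standard basis vector.

**Lemma 2.** *Let $z_1,\dots,z_n\in[C]$ be arbitrary votes. Put*

$$
d_y=\sum_i a_{iy}\mathbf 1[z_i=y],\qquad d^{(i)}=d-a_{iz_i}\mathbf e_{z_i},\qquad\sigma_y=\max_ia_{iy}.
$$

*Let $\xi_y=\sigma_yE_y$, with independent standard exponential $E_y$. Then, for every $y$,*

$$
\sum_i a_{iy}\,\mathbb E\,X_{iy}(d^{(i)}-\xi)\ge d_y-e\,\sigma_y .
$$

*Proof.* Classes with $\sigma_y=0$ have zero weight and zero demand, so we discard them. Votes for them leave $d$ unchanged. The vector $\xi$ then has a density.

The votes themselves meet the demand $d$, so every vector below $d$ lies in $\mathcal B$. Feasibility of $X(d-\xi)$ gives

$$
\sum_i a_{iy}\,\mathbb E\,X_{iy}(d-\xi)\ge d_y-\sigma_y. \tag{5}
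$$

Fix $i$, write $z=z_i$, and let $b(t)=d-\xi-t\,a_{iz}\mathbf e_z$ for $t\in[0,1]$. By Lem. 1, $X$ is Lipschitz along this segment. Each $b(t)$ has a density. By Fubini's theorem, almost surely (3) applies at $b(t)$ for almost every $t$. Integrating along the segment yields

$$
\mathbb E\big[X_{iy}(d-\xi)-X_{iy}(d^{(i)}-\xi)\big]
\le\int_0^1\Pr\big[i=\mathrm{par}_{b(t)}(y)\big]\,dt.
$$

The density of $\xi+t\,a_{iz}\mathbf e_z$ is at most $\exp(t\,a_{iz}/\sigma_z)\le e^t$ times the density of $\xi$. The right-hand side is therefore at most

$$
(e-1)\Pr\big[i=\mathrm{par}_{d-\xi}(y)\big].
$$

These events are disjoint for different $i$. Multiplying by $a_{iy}\le\sigma_y$ and summing over $i$ gives a total of at most $(e-1)\sigma_y$. Subtracting this from (5) proves the lemma. ∎

### A.3 Proof of Thm. 1

Fix the environments and a nonempty set $I\subseteq\{0,\dots,M\}$. For $i\in I$, let $\hat h^{\,i}_{I\setminus i}$ be FlowMixE with test distribution $\pi_i$ and experts $I\setminus\{i\}$. All these runs use the same set of rows.

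Apply Lem. 2 with $z_i=h_i(x)$ for each ordering of $I$, and average over orderings. The fallback can only increase the probability of a label. Thus, for every $x$ and $y$,

$$
\sum_{i\in I}\pi_{i,y}\Big(\mathbf 1[h_i(x)=y]-\Pr\big[\hat h^{\,i}_{I\setminus i}(x)=y\big]\Big)
\le e\max_{i\in I}\pi_{i,y}, \tag{6}
$$

where the probability is over the algorithm's randomness.

Take $I=\{0,\dots,M\}$. By exchangeability, the $M+1$ summands have the same expectation, which proves the first claim. Integrating over $x\sim P_y$ and summing over $y$ proves the second. ∎

### A.4 Proof of Cor. 1

Consider a component with mean $\mu$ and parameter sum $S'\ge S$. Write $\pi=g/\sum_yg_y$ with independent $g_y\sim\mathrm{Gamma}(S'\mu_y,1)$. The sum is independent of $\pi$ and has mean $S'$, so $\pi_y=\mathbb E[g_y/S'\mid\pi]$.

Take $t=S/2$. Jensen's inequality and the bound $-\ln(1-u)\le2u$ on $[0,1/2]$ give

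$$
\mathbb E\,e^{t\pi_y}\le(1-t/S')^{-S'\mu_y}\le e^{2t\mu_y}. \tag{7}
$$

Under the mixture, the same bound holds with $\mu_y$ replaced by $\mu^*_y=\max_k\mu^{(k)}_y$. Therefore

$$
\mathbb E\max_{i\le n}\pi_{i,y}\le\frac1t\ln\big(ne^{2t\mu_y^*}\big)=2\mu^*_y+\frac{2\ln n}{S}.
$$

Sum over $y$ and apply Thm. 1 with $n=M+1$. ∎

### A.5 Proof of Thm. 2

**Part a).** Define $\gamma_i$ like $\gamma_0$, with environment $i$ as the test environment and the other $M$ as experts. Let $I=\{i:\gamma_i>0\}$. This set does not depend on the test input or on the algorithm's randomness.

For $i\in I$, the subset $I\setminus\{i\}$ is an admissible choice of experts. Integrating (6) over $x\sim P_y$ and summing over $y$ gives

$$
\sum_{i=0}^M(\gamma_i)_+
\le\sum_{i\in I}\Big(\mathrm{Acc}(\pi_i,h_i)-\mathrm{Acc}(\pi_i,\hat h^{\,i}_{I\setminus i})\Big)
\le e\sum_y\max_{0\le i\le M}\pi_{i,y}.
$$

Exchangeability gives the bound in expectation. Markov's inequality gives the tail bound.

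**Part b).** Every $\pi\in\Pi$ has $\pi_y\le\rho/C$, so every meta-distribution on $\Pi$ has width at most $\rho$.

Consider the finite zero-sum game in which the learner chooses $(\pi_1,\dots,\pi_M)\in\Pi^M$ and the adversary chooses $\pi_0\in\Pi$. The loss is the expectation of $(\gamma_0)_+$ over the pipeline's randomness. Against any mixed strategy of the adversary, i.i.d. sampling from that strategy has loss at most $e\rho/(M+1)$ by a). The minimax theorem completes the proof. ∎

## Appendix B: Proof of Thm. 3

**Step 1: Limits.** Under $\mathcal E_C$, we have $C\pi_y\to w_y$ almost surely for each fixed $y$. Both sides have mean one, so Scheffé's lemma gives convergence in $L^1$. Consequently,

$$
m_{j,C}:=\mathbb E\max_{y\le j}C\pi_y\to m_j,\qquad W_j(\mathcal E_C)\to m_j.
$$

Uniform integrability also gives $\mathbb E\sum_y\pi_y^2=\mathbb E[C\pi_y^2]\to0$, where on the right $y$ is any fixed class. Hence $\mathbb E\max_y\pi_y\to0$.

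**Step 2: The problem.** Let $k=2M$. An input is a list $x=(c_1,\dots,c_k)\in[C]^k$. Under $P_y$, a uniformly random position holds $y$, and the other positions are independent and uniform. Then

$$
\mathrm{Acc}(\pi,h)=\frac1k\,\mathbb E_{x\sim\mathrm{Unif}([C]^k)}\sum_{l=1}^kC\pi_{c_l}\mathbf 1[h(x)=c_l]. \tag{8}
$$

The pipeline returns a Bayes-optimal classifier that always outputs an entry of $x$. The entries are distinct with probability at least $1-k^2/C$. Since the coordinates of $\pi_0$ are exchangeable,

$$
\mathbb E\,\mathrm{Acc}(\pi_0,h_0)\ge(1-k^2/C)\,m_{k,C}/k.
$$

**Step 3: Any merging rule.** Condition on the training distributions and on the rule's randomness. Let $\tau_x(j)$ be the first position of $h_j(x)$ in $x$. The prediction has the form $\phi(\pi_0,c_{\tau_x(1)},\dots,c_{\tau_x(M)})$.

The positions in the range of $\tau_x$ hold at most $M$ distinct labels, and these labels are independent of $\pi_0$. Their expected contribution to (8) is at most $m_{M,C}/k$.

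For the other positions, we sum over all $k^M$ fixed maps $\tau:[M]\to[k]$. If $l$ is outside the range of $\tau$, then $c_l$ is uniform and independent of $(\pi_0,c_{\tau(1)},\dots,c_{\tau(M)})$. Hence

$$
\mathbb E\big[C\pi_{0,c_l}\mathbf 1[\phi(\pi_0,c_{\tau(1)},\dots,c_{\tau(M)})=c_l]\big]\le\mathbb E\max_y\pi_{0,y}.
$$

These positions contribute at most $k^M\,\mathbb E\max_y\pi_{0,y}=o(1)$. Together with Step 2, this proves the general bound.

**Step 4: The two cases.** For a), the $w_y$ are standard exponential. Then $m_{2M}-m_M=\sum_{j=M+1}^{2M}1/j\ge1/2$.

For b), let $w_y=W$ with probability $1/(2M)$, and let $w_y=w_*$ otherwise. The value $w_*\in(0,1]$ is chosen to give mean one. With $q=1-1/(2M)$,

$$
m_j=W-(W-w_*)q^j<W.
$$

Since $W-w_*\ge W/2$ and $q^M\in[1/2,e^{-1/2}]$,

$$
\frac{m_{2M}-m_M}{2M}=\frac{(W-w_*)\,q^M(1-q^M)}{2M}\ge\frac{0.238\,W}{4M}>\frac W{17M}.
$$

Both claims of b) follow for sufficiently large $C$. ∎

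## Appendix C: Proof of Thm. 4

Let $g\sim\mathrm{Gamma}(\alpha,1)$, and put

$$
\beta=\Pr[g>\alpha],\qquad
D=\mathbb E(g/\alpha-1)_+=\frac{\alpha^\alpha e^{-\alpha}}{\Gamma(\alpha+1)}.
$$

We write $\pi$ for $\pi_0$, and $\pi(A)=\sum_{y\in A}\pi_y$.

**Step 1: The problem.** Let $\mathcal A$ be the family of subsets of $[C]$ of size $\lfloor\beta C\rfloor$. An input is a collection $x=(\phi_A)_{A\in\mathcal A}$ of vectors in $\mathbb R^C$. Under $P_y$,

$$
\phi_A=\mathbf e_y+C\,\mathbf 1[y\notin A]\,Z_A,
$$

where all coordinates of all $Z_A$ are independent standard Cauchy variables. Let

$$
\mathcal F=\Big\{f_{\theta,u}(x)=\sum_A\theta_A\phi_A+u\ :\ \theta\in\mathbb R^{\mathcal A},\ u\in\mathbb R^C\Big\}.
$$

The pipeline returns $\phi_A$ for a set $A$ maximizing $\pi(A)$. This classifier is always correct on the classes in $A$.

Represent $\pi$ by normalized Gamma variables $g_y$. By the law of large numbers, $\{y:g_y>\alpha\}$ has size $\beta C+o(C)$ and mass $\beta+D+o(1)$ in probability. If this set is too large, removing its lightest $o(C)$ elements costs mass $o(1)$. If it is too small, we add elements. Thus

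$$
\mathbb E\,\mathrm{Acc}(\pi,h_0)\ge\beta+D-o(1). \tag{9}
$$

**Step 2: Averaging does not remove the noise.** If $\theta=0$, the accuracy is at most $\max_y\pi_y$. Otherwise, rescale $(\theta,u)$ so that $\|\theta\|_1=1$, and let $t_y=\sum_{A\not\ni y}|\theta_A|$. By stability of the Cauchy law, the logits under $P_y$ are distributed as

$$
s\,\mathbf e_y+Ct_yZ+u,\qquad s=\sum_A\theta_A\in[-1,1],
$$

where $Z$ has independent standard Cauchy coordinates.

Suppose $t_y\ge1/C$. The term $s\,\mathbf e_y$ shifts $Z_y$ by at most one. The Cauchy log-density is 1-Lipschitz, so this shift multiplies the probability of predicting $y$ by at most $e$.

Let $r(y)$ be the rank of $u_y$ in decreasing order. Without the shift, each of the top $r(y)$ classes wins at least as often as $y$. Hence $y$ wins with probability at most $1/r(y)$. All classes with $t_y\ge1/C$ therefore contribute at most $e(1+\ln C)\max_y\pi_y$ to the accuracy.

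Each remaining class contributes at most $\pi_y\le\pi_y(1-t_y+1/C)$. Since $\sum_y\pi_y(1-t_y)=\sum_A|\theta_A|\pi(A)$, we obtain

$$
\mathrm{Acc}(\pi,f_{\theta,u})\le\sum_A|\theta_A|\,\pi(A)+\frac1C+e(1+\ln C)\max_y\pi_y. \tag{10}
$$

By (7), $\mathbb E\max_y\pi_y\le2/C+2\ln C/(\alpha C)$. The last two terms of (10) thus have expectation $o(1)$.

**Step 3: The span of the experts.** The coefficient vector $\theta$ of any combination of the experts lies in a fixed subspace of dimension at most $M$. Take an Auerbach basis $(v^j)$ of this subspace for the $\ell_1$ norm, and put $\nu_A=\sum_j|v^j_A|$.

Then $\sum_A\nu_A\le M$, and every unit vector $\theta$ of the subspace satisfies $|\theta_A|\le\nu_A$. For any $t>0$, simultaneously for all such $\theta$,

$$
\sum_A|\theta_A|\,\pi(A)\le\beta+t+\sum_A\nu_A\mathbf 1[\pi(A)>\beta+t].
$$

Each $\pi(A)$ is a Beta variable with mean at most $\beta$ and parameter sum $\alpha C$. The last sum therefore has expectation at most $Me^{-2\alpha Ct^2}$.

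Choose $t=\sqrt{\ln(MC)/(2\alpha C)}$. By (10), the expected accuracy of the best combination is at most

$$
\beta+\sqrt{\frac{\ln M}{2\alpha C}}+o(1).
$$

Subtracting this from (9) proves the theorem. ∎

## Appendix D: Proof of Thm. 5

Write $\hat\pi_i=\hat\pi(U_i)$ and $\bar\pi_i=\mathbb E[\pi_i\mid U_i,h_i]$. Let

$$
r_y=\Pr_{x\sim P_y}[h_0(x)=y]-\Pr_{x\sim P_y}[\hat h(x)=y]\in[-1,1].
$$

The vector $r$ depends on the test environment only through $(U_0,h_0)$, and the environments are independent. Hence

$$
\mathrm{Gap}=\mathbb E\langle\pi_0,r\rangle=\mathbb E\langle\bar\pi_0,r\rangle\le\mathbb E\langle\hat\pi_0,r\rangle+\delta.
$$

The pairs $(\hat\pi_i,h_i)$ are i.i.d., so Thm. 1 gives

$$
\mathbb E\langle\hat\pi_0,r\rangle\le\frac e{M+1}\,\mathbb E\sum_y\max_i\hat\pi_{i,y}.
$$

For each class,

$$
\max_i\hat\pi_{i,y}\le\max_i\bar\pi_{i,y}+\sum_i(\hat\pi_{i,y}-\bar\pi_{i,y})_+ .
$$

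Conditional Jensen's inequality, given all pairs $(U_i,h_i)$, shows that $\mathbb E\max_i\bar\pi_{i,y}\le\mathbb E\max_i\pi_{i,y}$. Since $\hat\pi_i$ and $\bar\pi_i$ are probability vectors, $\mathbb E\sum_y(\hat\pi_{i,y}-\bar\pi_{i,y})_+=\delta/2$. Combining these bounds,

$$
\mathrm{Gap}\le\frac{e\,W_{M+1}(\mathcal E)}{M+1}+\Big(1+\frac e2\Big)\delta,
$$

and $1+e/2<3$. ∎
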